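# A Short Proof of the Error Bound for Image-on-Scalar Regression via Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In image-on-scalar regression, the effects of covariates on an image can be estimated by a neural network that takes the voxel location as input. The main theorem of Zhang, Li, Sripada and Kang states that, with $M$ subjects and $V$ voxels, this estimator inherits any error bound for ordinary training of the same network on $MV$ samples. We prove it by subtracting two objective functions. We construct an ordinary training problem whose noise cross-term and penalty exactly cancel those of the image regression. Comparing the two minimizers then bounds one error by the other, with explicit constants and for every realization of the noise. The selection bound and the one-hidden-layer rate are derived as applications.

## 1 Introduction

Neuroimaging studies typically record very many voxels on few subjects, so estimates of covariate effects need to borrow strength across locations. Zhang, Li, Sripada and Kang [11] do this through neural network-based image-on-scalar regression (NN-ISR). Their Theorem 1 transfers an error bound $\psi(R,N)$ for training architecture $R$ on $N$ samples to NN-ISR, with $N=MV$.

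Three features make this transfer nontrivial. First, the covariates mix the network outputs, so the two problems measure fit in different metrics. Second, the class of networks is not convex, so minimizers need not be stable under a change of metric. Third, $\psi$ is arbitrary. It bounds the error of one estimator and comes with no entropy estimate or oracle inequality that could be reused.

**Main contribution.** We give a proof that consists of one expansion of squares and one comparison of minimizers (Supplementary Materials, Section A). It works for every architecture and every error bound $\psi$, and it cites no external result. The regularity conditions of [11] are in a supplement to which we have not had access, so we state our own. For the main theorem we use two identifiability conditions, and we show in what sense they cannot be avoided.

## 2 Related work

As described in [11], the original proof shows that the fitted weights are close to those of a network fitted to the mass univariate analysis (MUA) estimate, and then uses the convergence rate of that second fit. Our proof needs neither the MUA estimate nor any closeness of weights. The later version [12] changes the estimator and treats a specific piecewise smooth class. Error bounds are also known for one-hidden-layer networks [3, 6], regularized deep networks [8] and repeated measurements [10]. These works analyze particular classes, and we know of no other proof of the transfer for arbitrary $\psi$.

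Our ingredients have precedents. Adding the optimality inequalities of two problems is the classical monotonicity argument for penalty methods [5]. Replacing a Gram matrix by a multiple of the identity underlies the surrogate functionals of [4]. Wild refitting [9] bounds the error of a black-box method by refitting it with rescaled residuals as noise. What we add is a choice of auxiliary sample for which the monotonicity argument alone proves the theorem. The proof of Theorem 3 is a continuous form of Barron's complexity regularization [1], akin to PAC-Bayes arguments such as [7], and we claim no novelty for that rate.

## 3 Method

### 3.1 Image-on-scalar regression

For subjects $m=1,\dots,M$ and voxels $d_1,\dots,d_V\in\mathbb R^K$, the model of [11] is

$$y_m(d_v)=x_m^\top\beta^*(d_v)+\alpha_m^*(d_v)+\epsilon_m^*(d_v).\tag{1}$$

The covariates $x_m\in\mathbb R^Q$, the main effect $\beta^*$ and the individual effects $\alpha^*=(\alpha_1^*,\dots,\alpha_M^*)^\top$ are treated as fixed. The errors are independent with mean zero, and their variances may depend on the voxel. Put

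$$X=(x_1,\dots,x_M)^\top,\qquad A=M^{-1}X^\top X,\qquad g(d)=M^{-1}X^\top\alpha^*(d).$$

We write $|\cdot|$ for the Euclidean norm, $\langle f,h\rangle_V=V^{-1}\sum_v f(d_v)^\top h(d_v)$, and $\|f\|_V^2=\langle f,f\rangle_V$. Asymptotic statements are for $V\to\infty$, with $M$ fixed or growing.

### 3.2 Neural network-based estimation

Let $\mathcal N_\theta$ be the network with architecture $R$ and weights $\theta$. As in [11], minimizers are understood to exist and to be chosen measurably. Both requirements can be met whenever the activations are continuous.

**Estimation.** For $\lambda>0$, the estimator $\hat\theta$ in Theorem 1 of [11] minimizes

$$F(\theta)=\sum_{m,v}\{x_m^\top\mathcal N_\theta(d_v)-y_m(d_v)\}^2+\lambda\|\theta\|_1.\tag{2}$$

**Auxiliary sample.** Let $a>0$ be a lower bound on the eigenvalues of $A$. Define

$$Z_{mv}=\beta^*(d_v)+\frac2a\,x_m\,\epsilon_m^*(d_v),\tag{3}$$

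and let $\tilde\theta$ minimize the ordinary training objective

$$G(\theta)=\sum_{m,v}|\mathcal N_\theta(d_v)-Z_{mv}|^2+\frac{2\lambda}{a}\|\theta\|_1.\tag{4}$$

This fit is used only in the analysis.

**Selection.** Given thresholds $\rho\in(0,\infty)^Q$, let $\hat\beta_\rho$ be $\mathcal N_{\hat\theta}$ with its $q$th coordinate set to zero wherever that coordinate has absolute value at most $\rho_q$. Let $S_\rho$ be the fraction of voxels at which the sign vectors of $\hat\beta_\rho$ and $\beta^*$ differ.

### 3.3 Theoretical properties

Theorem 1 is the main result. Theorem 2 converts it into a selection bound, Theorem 3 supplies a concrete $\psi$, and Corollary 4 combines them. The numbering matches [11], and all proofs are in the Supplementary Materials below. We first recall the notion of an error bound from [11].

**Definition 1.** Consider independent samples $Z_n=f(w_n)+\epsilon_n$, $n=1,\dots,N$, with $E\epsilon_n=0$. Let $\hat\xi$ minimize $\sum_n|\mathcal N_\xi(w_n)-Z_n|^2+\kappa L(\xi)$, where $\kappa>0$ and $\int e^{-L(\xi)}d\xi\le1$. We call $\psi$ an *error bound* for estimating $f$ if

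$$E\Big\{N^{-1}\sum_n|\mathcal N_{\hat\xi}(w_n)-f(w_n)|^2\Big\}=O[\psi(R,N)].$$

For several outputs, we read the squares in [11] as squared Euclidean norms. As there, the inputs need not be distinct, the errors need not be identically distributed, and the notation suppresses the dependence on $\kappa$ and the noise level.

**Condition 1.** There are constants $0<a\le b$ with $aI\preceq A\preceq bI$.

**Condition 2.** $\|g\|_V^2=O[\psi(R,MV)]$.

For fixed $M$, the regime of [11], Condition 1 says only that $X$ has full column rank. Condition 2 holds, in particular, under the normalization $X^\top\alpha^*=0$.

**Theorem 1.** *Under Condition 1, for every realization of the noise and any minimizers $\hat\theta$ of (2) and $\tilde\theta$ of (4),*

$$\|\mathcal N_{\hat\theta}-\beta^*\|_V^2\le\frac{4b}{a}\|\mathcal N_{\tilde\theta}-\beta^*\|_V^2+\frac{24}{a^2}\|g\|_V^2.\tag{5}$$

*Consequently, if $\psi$ is an error bound for estimating $\beta^*$ and Condition 2 holds, then*

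$$E\|\mathcal N_{\hat\theta}-\beta^*\|_V^2=O[\psi(R,MV)].\tag{6}$$

**Remark 1.** Definition 1 is used only for the sample (3), with $\kappa=\lambda/a$. When the $x_m$ are bounded, as they are for fixed $M$, the errors in (3) are bounded multiples of the original errors. So if a particular $\psi$ requires bounded, sub-Gaussian, sub-exponential or finite-moment noise, it is enough to assume this in (1).

**Remark 2.** If $X$ is rank deficient, $\beta^*$ is not identifiable. Condition 2 is likewise forced. The data cannot distinguish $\beta^*$ from $\beta^\circ=\beta^*+A^{-1}g$, and no estimator attains the rate $\psi$ for both unless Condition 2 holds. Moreover, if Condition 1 holds and $\psi$ is an error bound for both functions, then (6) is *equivalent* to Condition 2 (Section B). In that setting, any regularity conditions that yield (6) imply ours.

For selection, let $\pi_V(t)$ be the fraction of voxels with $0<|\beta_q^*(d_v)|\le t$ for some $q$.

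**Theorem 2.** *Suppose (6) holds and $\limsup_V\pi_V(t)\to0$ as $t\downarrow0$. For each $\delta>0$ there is $\rho_\delta>0$ such that every fixed $\rho\in(0,\rho_\delta)^Q$ satisfies*

$$\Pr(S_\rho\ge\delta)=O[\psi(R,MV)].$$

The next result confirms that the usual one-hidden-layer rate applies to samples such as (3). Call $f$ a *Barron function* if $f(w)=\int e^{i\omega^\top w}\nu(d\omega)$ on $[-1,1]^K$ for a finite complex measure $\nu$ with $C_f=\int\|\omega\|_1|\nu|(d\omega)<\infty$.

**Theorem 3.** *Let $R=(K,R_1,1)$ with logistic activation. Let $f$ be a Barron function and let $w_1,\dots,w_N\in[-1,1]^K$ be arbitrary fixed inputs. Suppose $Ee^{t\epsilon_n}\le e^{s^2t^2/2}$ for all $t$ and $n$, with $s>0$ fixed. With penalty $\mu\|\xi\|_1$, where $N^{-1}\lesssim\mu\lesssim R_1^{-1}$, the bound in Definition 1 holds with*

$$\psi(R,N)=\frac1{R_1}+\frac{R_1\log N}{N}.$$

**Corollary 4.** *Let the network consist of $Q$ disconnected copies of this architecture. Suppose that the voxels lie in $[-1,1]^K$, each $\beta_q^*$ is a Barron function, the $x_m$ are bounded, the errors are uniformly sub-Gaussian, and $(MV)^{-1}\lesssim\lambda\lesssim R_1^{-1}$. Under Conditions 1 and 2, with $\psi$ as in Theorem 3,*

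$$E\|\mathcal N_{\hat\theta}-\beta^*\|_V^2=O\Big[\frac1{R_1}+\frac{R_1\log(MV)}{MV}\Big].$$

*The same rate bounds $\Pr(S_\rho\ge\delta)$ when $\pi_V$ and $\rho$ are as in Theorem 2.*

The additional assumptions in these three applications are convenient sufficient conditions. We do not claim that they coincide with those of [11].

## 4 Discussion

The main theorem of [11] follows from a deterministic comparison of two least squares problems. The factor $2/a$ in (3) makes the noise cross-terms cancel while leaving a positive definite quadratic part in the difference of the objectives. Inequality (5) uses nothing about networks or the $\ell_1$ norm, so it holds for any function class and penalty. It also tolerates inexact optimization: if $F(\hat\theta)\le\min F+MV\eta$, the same proof adds $4\eta/a$ to its right side. Like the original theorem, our result concerns the estimator (2). We do not analyze the variance-weighted joint fit of main and individual effects used in the experiments of [11].

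## Broader Impact

The bound separates two sources of error. The first is an ordinary training error, which higher imaging resolution can reduce. The second comes from individual effects that are aligned with the covariates, and additional voxels do not remove it. This distinction matters when interpreting studies with few subjects.

## Supplementary Materials

### A Proof of Theorem 1

Put $u_\theta=\mathcal N_\theta-\beta^*$ and consider $F-\frac a2G$. The penalties cancel. Abbreviating $u=u_\theta(d_v)$, $\alpha=\alpha_m^*(d_v)$ and $\epsilon=\epsilon_m^*(d_v)$, the $(m,v)$ summand is

$$(x_m^\top u-\alpha-\epsilon)^2-\tfrac a2\big|u-\tfrac2a x_m\epsilon\big|^2=(x_m^\top u)^2-\tfrac a2|u|^2-2\alpha\,x_m^\top u+(\text{terms free of }\theta).$$

Hence, up to a term free of $\theta$, the function $(F-\frac a2G)/(MV)$ equals $D(u_\theta)$, where

$$D(u)=\langle u,Au\rangle_V-\tfrac a2\|u\|_V^2-2\langle g,u\rangle_V .$$

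Since $F(\hat\theta)\le F(\tilde\theta)$ and $G(\hat\theta)\ge G(\tilde\theta)$, we have $D(u_{\hat\theta})\le D(u_{\tilde\theta})$. Now use Condition 1 and $2|\langle g,u\rangle_V|\le c\|u\|_V^2+c^{-1}\|g\|_V^2$, with $c=a/4$ on the left and $c=a/2$ on the right:

$$\tfrac a4\|u_{\hat\theta}\|_V^2-\tfrac4a\|g\|_V^2\;\le\;D(u_{\hat\theta})\;\le\;D(u_{\tilde\theta})\;\le\;b\|u_{\tilde\theta}\|_V^2+\tfrac2a\|g\|_V^2 .$$

This rearranges to (5).

The pairs $(d_v,Z_{mv})$ are $MV$ independent samples with regression function $\beta^*$ and mean-zero errors. The objective (4) is that of Definition 1 with $\kappa=\lambda/a$ and $L=2\|\cdot\|_1$, for which $\int e^{-L}=1$. Each voxel occurs $M$ times, so Definition 1 gives $E\|u_{\tilde\theta}\|_V^2=O[\psi(R,MV)]$. Taking expectations in (5) proves (6). ∎

### B Proof of Remark 2

If $Xz=0$ for some $z\ne0$, then $\beta^*$ and $\beta^*+z$ give the same data.

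Now assume Condition 1 and put $\alpha^\circ=\alpha^*-XA^{-1}g$. The pairs $(\beta^*,\alpha^*)$ and $(\beta^\circ,\alpha^\circ)$ give the same data, and $X^\top\alpha^\circ=0$. Every estimator $\hat\beta$ satisfies

$$b^{-2}\|g\|_V^2\le\|\beta^\circ-\beta^*\|_V^2\le2E\|\hat\beta-\beta^*\|_V^2+2E\|\hat\beta-\beta^\circ\|_V^2 .$$

So attaining the rate $\psi$ for both functions forces Condition 2. If $\psi$ is an error bound for $\beta^\circ$, then Theorem 1 applied to $(\beta^\circ,\alpha^\circ)$ shows that the last term is $O[\psi(R,MV)]$ for $\hat\beta=\mathcal N_{\hat\theta}$. Thus (6) implies Condition 2. The converse is Theorem 1. ∎

### C Proof of Theorem 2

Choose $\rho_\delta$ with $\pi_V(2\rho_\delta)\le\delta/2$ for all large $V$. At a voxel not counted by $\pi_V(2\rho_\delta)$, each $\beta_q^*$ is either zero or larger than $2\rho_q$ in absolute value. In both cases, a wrong sign in coordinate $q$ requires an estimation error larger than $\rho_q$. Therefore

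$$S_\rho\le\frac\delta2+\frac{\|u_{\hat\theta}\|_V^2}{\min_q\rho_q^2}.$$

Markov's inequality gives $\Pr(S_\rho\ge\delta)\le2E\|u_{\hat\theta}\|_V^2/(\delta\min_q\rho_q^2)$, and (6) completes the proof. ∎

### D Proof of Theorem 3

**Approximation.** We use Barron's Theorem 3 in [2], specialized to the logistic function $\phi$ and the cube. For every probability measure $P$ on $[-1,1]^K$ and every $\tau>0$, there is a function

$$f(0)+\sum_{j=1}^{R_1}c_j\,\phi\{\tau(\omega_j^\top w+\gamma_j)\},\qquad\sum_j|c_j|\le2C_f,\quad\|\omega_j\|_1\le1,\quad|\gamma_j|\le1,$$

whose $L^2(P)$ distance from $f$ is at most $2C_f\{R_1^{-1/2}+\inf_{0<r\le1/2}(2r+e^{-\tau r})\}$.

Let $u(\xi)\in\mathbb R^N$ have entries $\mathcal N_\xi(w_n)-f(w_n)$. Take $P$ to be the empirical measure of the inputs, $\tau=R_1$ and $r=1/(2\sqrt{R_1})$. This gives deterministic weights $\xi^\circ$ with $|u(\xi^\circ)|^2=O(N/R_1)$ and $\|\xi^\circ\|_1=O(R_1^2)$. In particular, $\mu\|\xi^\circ\|_1=O(R_1)$.

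**Estimation.** The number of weights is $p=(K+2)R_1+1$, which is $O(N)$ by the condition on $\mu$. Set

$$W(\xi)=2\epsilon^\top u(\xi)-\tfrac12|u(\xi)|^2-\mu\|\xi\|_1 .$$

The training objective equals $\frac12|u(\xi)|^2-W(\xi)+|\epsilon|^2$. Comparing its values at $\hat\xi$ and $\xi^\circ$ and taking expectations gives

$$\tfrac12E|u(\hat\xi)|^2\le EW(\hat\xi)+|u(\xi^\circ)|^2+\mu\|\xi^\circ\|_1.\tag{7}$$

For $t=1/(4s^2)$, independence and the sub-Gaussian bound give $Ee^{tW(\xi)}\le e^{-t\mu\|\xi\|_1}$. Hence

$$E\int e^{tW(\xi)}d\xi\le\{2/(t\mu)\}^p.\tag{8}$$

Comparison with $\xi=0$ shows that $\mu\|\hat\xi\|_1\le\sum_nZ_n^2$. On the cube $\hat\xi+[0,1]^p$, the network output and each of its partial derivatives in $\xi$ are therefore bounded in absolute value by $T=p+\mu^{-1}\sum_nZ_n^2$. So $W$ is Lipschitz on this cube, in the maximum norm, with constant

$$\Lambda=1+p\Big\{\mu+T\sum_n\big(2|\epsilon_n|+T+|f(w_n)|\big)\Big\}.$$

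Since $f$ and the fourth moments of the errors are bounded, $E\Lambda$ is at most polynomial in $N$. Integrating over $\hat\xi+[0,1/\Lambda]^p$ gives

$$\int e^{tW(\xi)}d\xi\ge\Lambda^{-p}e^{t\{W(\hat\xi)-1\}}.$$

Take logarithms and expectations, and apply Jensen's inequality and (8):

$$EW(\hat\xi)\le1+\frac pt\log\frac{2E\Lambda}{t\mu}=O(R_1\log N).$$

Substituting into (7) and dividing by $N$ proves the theorem. ∎

### E Proof of Corollary 4

For disconnected networks, (4) is a sum of $Q$ scalar training objectives with disjoint sets of weights. The $q$th has target $\beta_q^*$, sample size $MV$, penalty level $\mu=2\lambda/a$, and independent, uniformly sub-Gaussian errors $(2/a)x_{mq}\epsilon_m^*(d_v)$. Apply Theorem 3 to each, sum over $q$, and substitute into the expectation of (5). The selection statement then follows from Theorem 2. ∎
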